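# Statistical Learnability of Saddle Points and Monotone Variational Inequalities in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic saddle-point problem (Nemirovski et al., 2009) asks for an equilibrium of $F(w,v)=\mathbb E f_z(w,v)$ over convex sets $W$ and $V$, given $m$ independent convex–concave Lipschitz functions $f_{z_i}$. We determine its minimax rate for every norm and all compact convex $W,V$. Up to universal constants, the optimal expected duality gap is the sum of the Rademacher complexities of *linear* functions on $W$ and on $V$. Averaging the empirical saddle points of subsamples attains this rate, with optimal dependence on the confidence level. The same characterization holds for monotone variational inequalities.

Consequently, a zero-sum game can be solved from $O((d_1+d_2+\log(1/\delta))/\epsilon^2)$ samples, where $d_1,d_2$ are the VC dimensions of the two players taken separately. This holds even when uniform convergence and no-regret learning both fail. For general-sum games no such bound exists, even when $d_1=d_2=1$.

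## 1 Introduction

We ask how many samples are needed to solve

$$\min_{w\in W}\max_{v\in V}F(w,v),\qquad F(w,v)=\mathbb E_{z\sim P}f_z(w,v).\tag{1}$$

Here $W,V$ are bounded convex subsets of normed spaces. Each $f_z$ is convex in $w$, concave in $v$, and 1-Lipschitz in each argument. The learner observes $f_{z_1},\dots,f_{z_m}$ for independent $z_i\sim P$. Its output is judged by the *strong duality gap*

$$\sup_{v\in V}F(\hat w,v)-\inf_{w\in W}F(w,\hat v).\tag{2}$$

The deviations in (2) are chosen after the output is known, so they depend on the sample. The *weak gap* moves the expectation over the sample inside the supremum and infimum, and is much less demanding. For $F=wv$ on $[-1,1]^2$, a pair of random signs has weak gap 0 and strong gap 2 (see Bassily et al., 2023).

Two general methods control (2): uniform convergence over $W\times V$, and online learning by mirror descent. Both can be vacuous for very simple strategy sets, as Section 5.1 shows. To our knowledge, the optimal rate in a general geometry has remained open.

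We work in a form that also covers variational inequalities (cf. Blum and Oettli, 1994). Let $E$ be a real vector space with a norm or seminorm $\|\cdot\|$, and let $U\subset E$ be convex with diameter $D<\infty$. To avoid questions of measurability, $z$ ranges over a countable set.

**Definition 1.** A *kernel* is a function $K:U\times U\to\mathbb R$ that is convex in its first argument, concave in its second, and zero on the diagonal. An *equilibrium problem* consists of a distribution $P$, kernels $K_z$ that are 1-Lipschitz in each argument, and a known kernel $H$, which need not be continuous. Write $\bar K=\mathbb E_zK_z$ and $K_i=K_{z_i}$. The population gap and the training gap on $T\subset[m]$ are

$$\operatorname{Gap}(u)=\sup_{y\in U}\big\{H(u,y)+\bar K(u,y)\big\},\qquad \operatorname{Gap}_T(u)=\sup_{y\in U}\Big\{H(u,y)+\frac1{|T|}\sum_{i\in T}K_i(u,y)\Big\}.$$

The term $H$ accommodates penalties, and may be taken to be zero on a first reading. Our estimator is bagging without replacement (Breiman, 1996; Bühlmann and Yu, 2002).

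**Definition 2.** Let $m\ge2$ and $k=\lfloor(m+1)/3\rfloor$. A *solver* maps each subsample $z_T=(z_i)_{i\in T}$ with $|T|=k$ to a point $u_T\in U$ with finite training gap $\eta_T=\operatorname{Gap}_T(u_T)$. The *subsample average* and the mean training gap are

$$\hat u=\operatorname*{avg}_{|T|=k}u_T,\qquad \hat\eta=\operatorname*{avg}_{|T|=k}\eta_T .$$

Our main result (Theorem 1) says that, for every solver, $\mathbb E[\operatorname{Gap}(\hat u)-\hat\eta]\le4R_k(U)$, with $R_k$ as follows.

**Definition 3.** Let $\mathcal B$ be the set of linear functionals $g$ with $|\langle g,x\rangle|\le\|x\|$ on $E$. For independent uniform signs $\varepsilon_i$, put

$$R_n=R_n(U)=\sup_{g_1,\dots,g_n\in\mathcal B}\ \frac1n\,\mathbb E\sup_{u\in U}\sum_{i=1}^n\varepsilon_i\langle g_i,u\rangle .$$

An affine function is *admissible* if its linear part lies in $\mathcal B$.

The difficulty is that the concave functions $K_z(u,\cdot)$ need not converge uniformly, even for a fixed $u$. We replace them by affine upper bounds, chosen so that they still certify a leave-one-out inequality. These certificates depend on the data, but they are conditionally independent given a suitable part of the sample. Uniform convergence is then needed only for affine functions.

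Section 2 collects properties of equilibrium problems, and Section 3 constructs the certificates. Section 4 proves the main theorem and its consequences. Section 5 discusses earlier work and proves the lower bounds.

## 2 Properties of Equilibrium Problems

We begin with standard facts about $R_n$.

**Property 1.**

(a) $R_n$ is nonincreasing, $nR_n$ is nondecreasing, and $R_n\ge D/\sqrt{8n}$.

(b) If $\|x\|=\sup_{g\in\Gamma}|\langle g,x\rangle|$ on $E$, then $\Gamma$ may replace $\mathcal B$ in Definition 3.

(c) If $\ell_1,\dots,\ell_n$ are independent random admissible functions, uniformly bounded on $U$, then

$$\mathbb E\sup_{y\in U}\frac1n\sum_{j=1}^n\big(\mathbb E\ell_j(y)-\ell_j(y)\big)\le2R_n .$$

*Proof.* (a) An average of $n+1$ terms is the mean of its leave-one-out averages, so $R_{n+1}\le R_n$. Taking $g_{n+1}=0$ gives the second claim. For the third, take all $g_i$ equal and use Khintchine's inequality $\mathbb E|\sum_i\varepsilon_i|\ge\sqrt{n/2}$.

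(b) By the bipolar theorem, $\mathcal B$ is the closed convex hull of $\Gamma\cup-\Gamma$ under pointwise convergence. The Rademacher average is even, convex and lower semicontinuous in each $g_i$. We may therefore restrict the $g_i$ to $\Gamma$ one at a time.

(c) Symmetrization bounds the left side by $\frac2n\mathbb E\sup_y\sum_j\varepsilon_j\ell_j(y)$. The intercepts leave the supremum and contribute zero in expectation. ∎

Next we show that Definition 1 contains the two problems in the title.

**Property 2.** In problem (1), give $U=W\times V$ the norm $\|w\|+\|v\|$, and set $H=0$ and

$$K_z\big((w,v),(w',v')\big)=f_z(w,v')-f_z(w',v).$$

This is an equilibrium problem whose gap is (2), and $R_n(U)=R_n(W)+R_n(V)$.

*Proof.* The conditions on $K_z$ follow from those on $f_z$. The dual ball of the sum norm is the product of the two dual balls, so both suprema in Definition 3 split. ∎

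The following is a Lipschitz version of the representation of monotone operators by saddle functions (Krauss, 1985).

**Property 3.** Let $G:U\to\mathcal B$ be monotone, that is, $\langle G(u)-G(y),u-y\rangle\ge0$ for all $u,y$. There is a kernel $K$, 1-Lipschitz in each argument, with

$$\langle G(y),u-y\rangle\le K(u,y)\le\langle G(u),u-y\rangle .\tag{3}$$

*Proof.* With $\mu$ ranging over finitely supported distributions on $U$, define

$$K(u,y)=\sup_\mu\big\{\mathbb E_{x\sim\mu}\langle G(x),u-x\rangle-\|\mathbb E_{\mu}x-y\|\big\}.$$

The expression in braces is affine in $u$, jointly concave in $(\mu,y)$, and 1-Lipschitz in each of $u$ and $y$. Hence $K$ is convex–concave and 1-Lipschitz in each argument. The point mass at $y$ gives the lower bound in (3). By monotonicity, the expression in braces is at most

$$\langle G(u),u-\mathbb E_\mu x\rangle-\|\mathbb E_\mu x-y\|\le\langle G(u),u-y\rangle .$$

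This proves (3), which also gives $K(u,u)=0$. ∎

Thus, for monotone operators $G_z$ with mean $\bar G$, the usual error of a variational inequality,

$$\sup_{y\in U}\langle\bar G(y),u-y\rangle,\tag{4}$$

is at most $\operatorname{Gap}(u)$. Moreover, any $u$ with $\sum_{i\in T}\langle G_{z_i}(u),u-y\rangle\le0$ for all $y$ has zero training gap.

We now give a geometry in which $R_n$ is small but online learning is impossible. Let $\mathrm{GAM}_p(C)$ consist of the additive functions $w(x)=\sum_{j\le p}w_j(x_j)$ on $\mathbb R^p$ whose components have compact support and whose total variation $\Omega(w)=\sum_j\mathrm{TV}(w_j)$ is at most $C$. Up to constants, the next bound and its proof are due to Matsushima (2018).

**Property 4.** In the supremum norm, $\mathrm{GAM}_p(C)$ has diameter at most $C$, and $R_n\le C\sqrt{2\log(4p)/n}$.

*Proof.* Compact support gives $|w_j|\le\mathrm{TV}(w_j)/2$, which bounds the diameter. By Property 1(b), it suffices to consider evaluations at $n$ points. Sort them by coordinate $j$, and let $M_j$ be the largest absolute partial sum of the signs in that order. Summation by parts gives $\sum_i\varepsilon_iw(x_i)\le C\max_jM_j$.

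Lévy's inequality $\Pr(M_j>t)\le2\Pr(|\sum_i\varepsilon_i|>t)$ implies $\mathbb Ee^{\lambda M_j}\le4e^{n\lambda^2/2}$ for $\lambda>0$. Hence $\mathbb E\max_jM_j\le\log(4p)/\lambda+n\lambda/2$, and we optimize over $\lambda$. ∎

The average in Definition 2 has exponentially many terms, but it can be sampled.

**Property 5.** Let $H=0$, and let $\tilde u$ be the mean of $u_T$ over $N$ independent uniform choices of $T$. Conditionally on the sample,

$$\mathbb E\operatorname{Gap}(\tilde u)\le\operatorname{Gap}(\hat u)+D\sqrt{\dim(E)/N}.$$

If every $K_z$ is affine in each argument, the last term may be replaced by $2R_N$.

*Proof.* The gap is 1-Lipschitz. In finite dimension, John's theorem gives a Euclidean seminorm with $|x|\le\|x\|\le\sqrt{\dim E}\,|x|$. Since $\mathbb E|\tilde u-\hat u|^2\le D^2/N$, the first claim follows.

In the affine case, $\bar K(\tilde u,\cdot)$ is an average of $N$ independent functions with mean $\bar K(\hat u,\cdot)$. They are admissible, by Property 6 below with $\phi=\chi$. Apply Property 1(c). ∎

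By Property 1(a), $m\dim(E)$ solver calls therefore add only $O(R_m)$ to the expected gap. In the affine case $m$ calls suffice.

Our last property is the form of the Hahn–Banach theorem used in Section 3.

**Property 6.** Let $\phi:U\to\mathbb R$ be concave and 1-Lipschitz, let $\chi:U\to\mathbb R$ be convex, and suppose $\phi\le\chi$. Then some admissible $\ell$ satisfies $\phi\le\ell\le\chi$ on $U$. In particular, a convex 1-Lipschitz function on $U$ has a subgradient in $\mathcal B$ at every point.

*Proof.* The function $\tilde\phi(x)=\sup_{u\in U}\{\phi(u)-\|x-u\|\}$ is a concave 1-Lipschitz extension of $\phi$ to $E$. The open convex set $\{(x,t):t<\tilde\phi(x)\}$ is disjoint from the epigraph of $\chi$, so a hyperplane separates them. The first set projects onto all of $E$, so the hyperplane is the graph of an affine function $\ell$. It satisfies $\tilde\phi\le\ell$ on $E$ and $\ell\le\chi$ on $U$. Since $\ell(sx)\ge\tilde\phi(0)-|s|\,\|x\|$ for all real $s$, it is admissible.

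For a subgradient of $\kappa$ at $u_0$, take $\phi=-\kappa$ and $\chi=-\kappa(u_0)+\|\cdot-u_0\|$. ∎

## 3 Technical Lemmas

This section constructs the certificates. Its statements hold for every realization of the sample. For $I\subset[m]$ with $|I|\ge k$, define averages over the $k$-subsets of $I$:

$$\bar u_I=\operatorname*{avg}_{T\subset I}u_T,\qquad\bar\eta_I=\operatorname*{avg}_{T\subset I}\eta_T,\qquad\psi_I(y)=\operatorname*{avg}_{T\subset I}H(u_T,y).$$

All three depend only on $z_I$, and $\psi_I$ is concave.

**Lemma 1.** For each $J\subset[m]$ with $|J|=2k$, there are admissible functions $(\ell_{J,j})_{j\in J}$, depending only on $z_J$, such that for all $y\in U$,

$$-D\le K_j(\bar u_{J\setminus j},y)\le\ell_{J,j}(y)\le2D\qquad(j\in J),\tag{5}$$

$$\psi_J(y)+\operatorname*{avg}_{j\in J}\ell_{J,j}(y)\le\bar\eta_J+2R_k .\tag{6}$$

*Proof.* Put $\phi_j=K_j(\bar u_{J\setminus j},\cdot)$. This function is concave and 1-Lipschitz. It vanishes at $\bar u_{J\setminus j}$, so $|\phi_j|\le D$. Lemma 2 below gives

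$$\sum_{j\in J}\phi_j\le\chi,\qquad\text{where }\chi=2k(\bar\eta_J+2R_k-\psi_J)\text{ is convex}.$$

Choose an index $j$ and apply Property 6 to $\phi_j$ and the convex function $\chi-\sum_{i\ne j}\phi_i$. This replaces $\phi_j$ by an admissible majorant $\ell_{J,j}$ and preserves the displayed inequality. The new summand is again concave, so we can repeat the step for each remaining index. This proves (6).

Now lower each $\ell_{J,j}$ by a constant until $\inf_U(\ell_{J,j}-\phi_j)=0$, which preserves (6). Then $\inf_U\ell_{J,j}\le\sup_U\phi_j\le D$. An admissible function varies by at most $D$ on $U$, so (5) follows. The construction uses only $z_J$, and we fix one outcome of it for each value of $z_J$. ∎

It remains to prove the leave-one-out inequality used above.

**Lemma 2.** For $|J|=2k$ and every $y\in U$,

$$\psi_J(y)+\operatorname*{avg}_{j\in J}K_j(\bar u_{J\setminus j},y)\le\bar\eta_J+2R_k .$$

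*Proof.* Fix $y$. All expectations in this proof are over a uniform $k$-subset $T$ of $J$. Put $\sigma_j=1$ if $j\notin T$ and $\sigma_j=-1$ otherwise. Let $u_j^+=\mathbb E[u_T\mid j\in T]$. Since $\bar u_{J\setminus j}=\mathbb E[u_T\mid j\notin T]$ and $\Pr(j\in T)=1/2$,

$$\bar u_{J\setminus j}-u_j^+=2\,\mathbb E[\sigma_ju_T].$$

Let $g_j\in\mathcal B$ be a subgradient of $K_j(\cdot,y)$ at $\bar u_{J\setminus j}$. It does not depend on $T$. The subgradient inequality and Jensen's inequality give

$$\begin{aligned}K_j(\bar u_{J\setminus j},y)&\le K_j(u_j^+,y)+\langle g_j,\bar u_{J\setminus j}-u_j^+\rangle\\&\le2\,\mathbb E\big[\mathbf 1\{j\in T\}K_j(u_T,y)\big]+2\,\mathbb E\big[\sigma_j\langle g_j,u_T\rangle\big].\end{aligned}$$

Average over $j$ and add $\psi_J(y)=\mathbb EH(u_T,y)$. The left side of the lemma is then at most

$$\mathbb E\Big[H(u_T,y)+\frac1k\sum_{j\in T}K_j(u_T,y)\Big]+\frac1k\,\mathbb E\sup_{u\in U}\sum_{j\in J}\sigma_j\langle g_j,u\rangle .$$

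The first term is at most $\mathbb E\eta_T=\bar\eta_J$.

For the second, generate $T$ by drawing a uniform perfect matching $\{i_r,j_r\}_{r\le k}$ of $J$ and choosing one element of each pair by a fair coin. Given the matching, the sum equals $2\sum_r\varepsilon_r\langle(g_{i_r}-g_{j_r})/2,u\rangle$ with independent signs $\varepsilon_r$. Each $(g_{i_r}-g_{j_r})/2$ lies in $\mathcal B$, so the second term is at most $2R_k$. ∎

## 4 Main Result

We now bound the gap of the subsample average and derive three consequences.

**Theorem 1.** For every equilibrium problem and every solver,

$$\mathbb E\big[\operatorname{Gap}(\hat u)-\hat\eta\big]\le4R_k(U).$$

For every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\operatorname{Gap}(\hat u)\le\hat\eta+4R_k(U)+3D\sqrt{\frac{\log(1/\delta)}{2k}} .$$

*Proof.* Let $I$ and $J$ range over the subsets of $[m]$ of sizes $2k-1$ and $2k$, respectively. Each $I$ omits $n=m-2k+1\ge k$ indices.

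Fix $I$ and condition on $z_I$. For $j\notin I$, the certificate $\ell_{I\cup j,j}$ is now a function of $z_j$ alone. These $n$ certificates are therefore conditionally independent. Let $\bar\ell_{I,j}(y)=\mathbb E[\ell_{I\cup j,j}(y)\mid z_I]$. The point $\bar u_I$ is determined by $z_I$, so averaging (5) over $z_j$ gives

$$\bar K(\bar u_I,y)\le\bar\ell_{I,j}(y)\qquad\text{for all }y\in U.\tag{7}$$

Define

$$\Delta_I=\sup_{y\in U}\ \operatorname*{avg}_{j\notin I}\big(\bar\ell_{I,j}(y)-\ell_{I\cup j,j}(y)\big),\qquad\Delta=\operatorname*{avg}_I\Delta_I .$$

By symmetry, $\hat u=\operatorname{avg}_I\bar u_I$ and $\hat\eta=\operatorname{avg}_J\bar\eta_J$. By convexity, $H(\hat u,y)\le\operatorname{avg}_J\psi_J(y)$. Hence, for every sample and every $y\in U$,

$$\begin{aligned}H(\hat u,y)+\bar K(\hat u,y)&\le\operatorname*{avg}_J\psi_J(y)+\operatorname*{avg}_I\bar K(\bar u_I,y)\\&\le\operatorname*{avg}_J\psi_J(y)+\operatorname*{avg}_I\operatorname*{avg}_{j\notin I}\ell_{I\cup j,j}(y)+\Delta\\&=\operatorname*{avg}_J\Big[\psi_J(y)+\operatorname*{avg}_{j\in J}\ell_{J,j}(y)\Big]+\Delta\\&\le\hat\eta+2R_k+\Delta .\end{aligned}$$

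The second line uses (7). The third uses the bijection $(I,j)\mapsto(I\cup j,j)$ between pairs with $j\notin I$ and pairs with $j\in J$. The fourth is (6). The final bound does not involve $y$, so

$$\operatorname{Gap}(\hat u)\le\hat\eta+2R_k+\Delta .\tag{8}$$

Property 1(c) gives $\mathbb E[\Delta_I\mid z_I]\le2R_n\le2R_k$. This proves the bound in expectation.

By (5), changing one $z_j$ with $j\notin I$ changes $\Delta_I$ by at most $3D/n$. The bounded differences inequality (McDiarmid, 1989), in its moment generating form, gives for $\lambda>0$

$$\mathbb E\big[e^{\lambda(\Delta_I-2R_k)}\mid z_I\big]\le e^{9\lambda^2D^2/(8n)}.$$

Take expectations and use convexity of the exponential, as in Hoeffding's (1963) treatment of U-statistics:

$$\mathbb Ee^{\lambda(\Delta-2R_k)}\le\operatorname*{avg}_I\mathbb Ee^{\lambda(\Delta_I-2R_k)}\le e^{9\lambda^2D^2/(8k)}.$$

Chernoff's method gives $\Pr(\Delta>2R_k+t)\le e^{-2kt^2/(9D^2)}$. Together with (8), this proves the second bound. ∎

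The first consequence is the minimax rate.

**Corollary 1.** Let $m\ge2$, and let $W,V$ be compact convex subsets of arbitrary normed spaces. Let $\mathcal M_m$ be the infimum over learners of the supremum over problems (1) of the expected gap (2). Then

$$\tfrac16\big(R_m(W)+R_m(V)\big)\le\mathcal M_m\le16\big(R_m(W)+R_m(V)\big).$$

For monotone operators $G_z:U\to\mathcal B$ on a compact convex set $U$, the minimax expected error (4) lies between $R_m(U)/6$ and $16R_m(U)$.

*Proof.* Use the kernels of Property 2 or Property 3. For an empirical average $\hat K$ of these kernels, the minimax theorem for continuous convex–concave functions on compact convex sets (Sion, 1958) gives

$$\min_u\max_y\hat K(u,y)=\max_y\min_u\hat K(u,y)\le\max_y\hat K(y,y)=0.$$

Thus some solver has $\hat\eta=0$. Since $m\le4k$, Property 1(a) gives $4R_k\le16R_m$. The lower bounds are Proposition 1 in Section 5.2. ∎

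The second consequence concerns games with sampled payoffs. Let $A_1,A_2$ be finite action sets of any size, and let the first player pay $L_z(a,b)\in\{0,1\}$ to the second. Let $d_1$ and $d_2$ be the VC dimensions of

$$\{(b,z)\mapsto L_z(a,b):a\in A_1\}\qquad\text{and}\qquad\{(a,z)\mapsto L_z(a,b):b\in A_2\}.$$

**Corollary 2.** Average arbitrary mixed equilibria of the empirical games on the $k$-subsets. For a universal constant $c$, with probability at least $1-\delta$, the duality gap of the result is at most

$$c\sqrt{\frac{d_1+d_2+\log(1/\delta)}m}.$$

*Proof.* Let $W,V$ be the probability simplices and $f_z(w,v)=\sum_{a,b}w_av_bL_z(a,b)$. Use the seminorm $\|w\|=\sup_{b,z}|\sum_aw_aL_z(a,b)|$ and its counterpart for $v$. Then $f_z$ is 1-Lipschitz in each argument and $D\le2$.

By Property 1(b), $R_k(W)$ is the worst-case Rademacher complexity of a class of VC dimension $d_1$. This is $O(\sqrt{d_1/k})$, by Dudley's entropy integral and Haussler's (1995) packing bound. The same holds for $V$ with $d_2$. Apply Theorem 1. ∎

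The third follows directly from Theorem 1 and Properties 2 and 4, with the penalties placed in $H$.

**Corollary 3.** Let $W,V\subset\mathrm{GAM}_p(C)$ be convex, and let each $f_z$ be convex–concave and 1-Lipschitz in each argument for the supremum norm. For any $\lambda\ge0$, consider the objective $F(w,v)+\lambda\Omega(w)-\lambda\Omega(v)$. With probability at least $1-\delta$,

$$\operatorname{Gap}(\hat u)\le\hat\eta+8C\sqrt{\frac{2\log(4p)}k}+6C\sqrt{\frac{\log(1/\delta)}{2k}} .$$

Without compactness, empirical equilibria may fail to exist, which is why $\hat\eta$ remains. If $W$ and $V$ consist of the step-function models on a fixed finite grid, then $\hat\eta=0$ is attainable, and the bound does not depend on the grid.

## 5 Discussion

### 5.1 Related Work

**Online methods.** Stochastic mirror descent and mirror-prox bound (2) and (4) given a suitable strongly convex regularizer (Nemirovski et al., 2009; Juditsky et al., 2011). Srebro et al. (2011) proved that mirror descent has nearly optimal regret in general geometries. They also remarked that optimality in regret and in sample size coincide in most, if not all, settings known to them.

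Worst-case average regret is at least the sequential Rademacher complexity, in which $g_i$ may depend on the earlier signs. For $\mathrm{GAM}_1(C)$ this is at least $C/4$ for every $m$. Indeed, binary search places all positively signed points to the left of the others, and $C/2$ times the indicator of an interval selects them. Regret bounds thus give no convergence in the setting of Corollary 3.

Our learner has access to the whole sampled functions. We make no claim about learners limited to one gradient per sample.

**Uniform convergence.** This approach depends on the joint class indexed by both players, as in the composed VC dimension of Montasser et al. (2024). The joint complexity is not bounded in terms of $d_1,d_2$, as an adaptation of an example of Shalev-Shwartz et al. (2010) shows.

Take $A_1=A_2=[2^m]$, let $z$ be a uniform binary vector, and set $L_z(a,b)=z_a\mathbf 1\{a=b\}$. Here $d_1=d_2=1$. With probability at least $1/e$, exactly one coordinate is zero in all $m$ samples. Every empirical equilibrium then puts the first player on that action, and has gap at least $1/2-2^{-m-1}$.

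For convex minimization, Carmon et al. (2024) bound the sample complexity of empirical minimizers by that of linear functions plus a term $\tilde O(\dim(E)/\epsilon)$.

**Stability.** Zhang et al. (2021) and Lei et al. (2021) bound the weak gap for convex–concave problems, and the strong gap under additional curvature assumptions. Bassily et al. (2023, 2024) obtain strong-gap bounds by recursive regularization in Euclidean and $\ell_p$ geometries. Theorem 1 needs no regularizer. With exact empirical saddle points, the estimator does not even depend on the norm.

**Bagging.** Larsen (2023) showed that bagging is an optimal PAC learner, and Soloff et al. (2024) studied its stability in Hilbert and Banach spaces. The closest techniques are the leave-one-out analyses of bagged robust classifiers by Montasser (2026) and by Hanneke and Shaeiri (2026). Lemma 2 is an argument of that kind for convex functions. Aden-Ali et al. (2023) convert leave-one-out bounds into high-probability bounds by a different, martingale argument.

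Taking expectations in Lemma 2 controls only a deviation $y$ fixed before sampling, that is, the weak gap. The certificates of Lemma 1, and their use in (8), allow the deviation to depend on the entire sample.

### 5.2 Tightness

Call a problem *linear* if $H=0$ and $K_z(u,y)=\langle g_z,y-u\rangle$ with $g_z\in\mathcal B$. Such problems arise from the constant operators $G_z=-g_z$, and from (1) with $f_z(w,v)=-\langle g_z^1,w\rangle+\langle g_z^2,v\rangle$. Standard testing arguments show that they already force both terms of Theorem 1.

**Proposition 1.** For every learner with output $u\in U$, the supremum of $\mathbb E\operatorname{Gap}(u)$ over linear problems is at least $R_m/6$. For every $\delta<1/4$, there is also a linear problem on which, with probability at least $\delta$,

$$\operatorname{Gap}(u)\ge\frac D5\min\Big\{1,\sqrt{\frac{\log(1/(4\delta))}m}\Big\}.$$

*Proof.* Choose $g_1,\dots,g_m$ that attain $R_m$ to within $\tau>0$, and list each three times as $h_1,\dots,h_{3m}$. Draw uniform signs $\sigma_j$. Let $P$ be uniform on the pairs $z=(j,\sigma_j)$, with $g_z=\sigma_jh_j$, and write $\bar g=\mathbb E_zg_z$.

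The absolute value of a sum of three signs has mean $3/2$ and is independent of the sign of the sum. Jensen's inequality therefore gives

$$\mathbb E\sup_y\langle\bar g,y\rangle\ge\tfrac12(R_m-\tau).$$

The learner observes a set $S$ of at most $m$ indices, and $S$ is independent of $\sigma$. Given the observations, the other signs have mean zero. Hence

$$\mathbb E\langle\bar g,u\rangle=\frac1{3m}\mathbb E\sum_{j\in S}\sigma_j\langle h_j,u\rangle\le\tfrac13R_m .$$

Subtract and let $\tau\to0$ to obtain the first claim.

For the second, choose $g\in\mathcal B$ that varies by at least $4D/5$ on $U$. Put $\theta=\frac12\min\{1,\sqrt{\log(1/(4\delta))/m}\}$, and let $P_\pm$ be the distributions on $\{g,-g\}$ with means $\pm\theta g$. At every point, the gaps of these two problems sum to at least $4\theta D/5$. Also $\mathrm{KL}(P_+\|P_-)\le4\theta^2$. The Bretagnolle–Huber inequality gives, for every event $A$,

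$$P_+^m(A)+P_-^m(A^c)\ge\tfrac12e^{-4m\theta^2}\ge2\delta .$$

Take $A$ to be the event that the gap for $P_+$ is at least $2\theta D/5$. ∎

The order in Corollary 2 is also optimal. Let one player have a single action, and let the other choose among all labelings of $d$ points. This is agnostic classification, and rounding a mixed strategy pointwise at most doubles its excess risk. The classical lower bound $\Omega((d+\log(1/\delta))/\epsilon^2)$ therefore applies (Anthony and Bartlett, 1999).

Finally, the zero-sum assumption cannot be dropped. A distribution on action pairs is an *$\epsilon$-coarse correlated equilibrium* if neither player gains more than $\epsilon$ in expectation by switching to a fixed action. Every $\epsilon$-Nash equilibrium has this property.

**Proposition 2.** For every $m$, there is a finite symmetric two-player game with payoffs $\pi_z(a,b),\pi_z(b,a)\in\{0,1\}$ such that:

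1. The class $\{(b,z)\mapsto\pi_z(a,b)\}_a$ has VC dimension 1.
2. For every learner using $m$ samples, there is a distribution on which it outputs a $\frac18$-coarse correlated equilibrium with probability less than $0.08$.

*Proof.* The actions are the leaves of a complete binary tree of depth $N=2^{m+4}$. An observation $z$ marks each internal node "left", "right" or "hidden". A leaf *contradicts* $z$ at a node on its path if the node is not hidden and the path takes the unmarked direction. Set $\pi_z(a,b)=1$ exactly when the paths of $a$ and $b$ split at the first node where $b$ contradicts $z$.

For fixed $(b,z)$, the set $\{a:\pi_z(a,b)=1\}$ is empty or consists of the leaves of a subtree. Two such sets are nested or disjoint, so no two points are shattered. This proves the first claim.

Give each internal node an independent uniform true direction, and let $a^*$ be the leaf reached by following these directions. Under $P$, each node independently shows its true direction with probability $1/2$ and is hidden otherwise. Write $\bar\pi=\mathbb E_z\pi_z$. Considering the node where two paths split, we find

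$$\bar\pi(a^*,b)=\tfrac12\mathbf 1\{b\ne a^*\},\qquad\bar\pi(a,b)+\bar\pi(b,a)\le\tfrac12\mathbf 1\{a\ne b\}.$$

At any pair $(a,b)$, the two players' gains from switching to $a^*$ thus sum to at least $\frac12\mathbf 1\{a\ne a^*,b\ne a^*\}$. Every $\frac18$-coarse correlated equilibrium $\mu$ therefore satisfies

$$\mu(a=a^*\text{ or }b=a^*)\ge\tfrac12 .\tag{9}$$

Let $\rho$ be the posterior distribution of $a^*$ given the sample. Let $h$ count the nodes on the path of $a^*$ that are hidden in all $m$ observations. Then $\rho(a^*)=2^{-h}$ and $h\sim\mathrm{Binomial}(N,2^{-m})$. Hence

$$\big(\mathbb E\max_a\rho(a)\big)^2\le\mathbb E\sum_a\rho(a)^2=\mathbb E\rho(a^*)=(1-2^{-m-1})^N\le e^{-8}.$$

For any learner, the left side of (9) has expectation at most $2e^{-4}$. By Markov's inequality, (9) holds with probability at most $4e^{-4}<0.08$. This probability is averaged over the true directions, so the same bound holds for some fixed choice of them. ∎
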